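# CONVERSE ENVELOPE THEOREMS FOR OPTIMIZATION WITH ERROR, DEVIATION, AND RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope theorem expresses the directional derivative of the optimal value in a regression or portfolio problem as a minimax of a bilinear form. This work asks which functions of the data obey such a formula everywhere. For regression on $n\ge1$ variables in a space of dimension at least $n+2$, a positive, continuous, positively homogeneous function of the set of attainable residuals obeys it if and only if it is the minimum of an error measure. The error measure is unique, and the dimension bound is sharp. For portfolio selection, a Lipschitz cash-invariant function that obeys the formula is the minimum in a convex problem, the maximum in a concave problem, or depends on the returns only through one fixed portfolio or one fixed pricing kernel. For continuous functions that satisfy a uniform monotonicity condition in cash, the same classification holds level by level. Neither smoothness nor convexity is assumed.

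**Key words.** Envelope theorem, error measure, deviation measure, risk measure, generalized linear regression, portfolio optimization, Hamilton–Jacobi equation.

**AMS subject classifications.** 90C31, 49J52, 91G10

## 1. Introduction

Decision makers routinely condense a collection of random variables (r.v.'s) into one number that tells how well one can do with them. Two instances are standard:

- *How well a target can be explained.* Generalized linear regression [19] reports the least value that an error measure $\mathcal E$ takes on the residuals $\eta-\sum_i c_i\xi_i$.
- *How safely capital can be invested.* Portfolio selection reports the least value that a risk measure $\mathcal R$ [1] or a deviation measure $\mathcal D$ [18] takes on the returns of feasible portfolios.

Both numbers have the form
$$v(\boldsymbol\xi)=\min_{\mathbf x\in X_0}\mathcal F(\boldsymbol\xi^\top\mathbf x),\tag{1}$$
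where $\mathcal F$ is convex and positively homogeneous and $X_0$ is convex. Grechuk & Zabarankin [9, Theorem 3.1] showed that, under nondegeneracy assumptions,
$$\lim_{t\downarrow0}\frac{v(\boldsymbol\xi+t\mathbf h)-v(\boldsymbol\xi)}t=\inf_{\mathbf x\in\mathcal X}\ \sup_{Y\in\mathcal Y}\ \mathbb E[Y\,\mathbf h^\top\mathbf x],\tag{2}$$
where $\mathcal X$ and $\mathcal Y$ are the sets of primal and dual solutions at $\boldsymbol\xi$.

Formula (2) makes sense without any reference to $\mathcal F$ or $X_0$. Suppose that a rule of unknown origin, e.g., a rating of markets, responds to perturbations as in (2) with *some* sets $\mathcal X$ and $\mathcal Y$. Must there be an optimization problem behind the rule, and must that problem be convex? Locally, the answer is no, since the critical value of a smooth problem at any nondegenerate stationary point satisfies (2). The situation changes when (2) is required for all data.

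Formulas of type (2) go back to Mills [13] for matrix games and to Danskin [7]; see [4, 12] for general versions. Converse statements are scarce. Sinander [20] proved that, for a *given* objective and decision rule, the envelope formula is equivalent to a generalized first-order condition. The integrability theorem of Hurwicz & Uzawa [10] does construct an objective, but it assumes a second-order sign condition on the Slutsky matrix.

The closest precedent comes from algebraic geometry. Gelfand, Kapranov & Zelevinsky [8, Chapter 4, Theorem 3.14] showed that an irreducible hypersurface with rank-one normals in a complex Grassmannian is the closure of the set of subspaces that meet some variety nontransversally; see also Kohn [11]. Theorem 4.1 below is a real counterpart, in which the function is only continuous and the underlying set turns out to be convex. Dispensing with smoothness is essential here, because the optimal values for conditional value-at-risk and for mean absolute deviation are not differentiable.

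The portfolio case leads to functions that solve the equation $g_s=g_ag_b$ in the viscosity sense [6] in both directions of time. Such two-sided solutions of Hamilton–Jacobi equations were studied, as a source of regularity, by Barron et al. [3]. Bardi & Osher [2] obtained minimax bounds for viscosity solutions whose initial data are *assumed* to be the sum of a convex and a concave function. Theorem 3.1 shows that, for two-sided Lipschitz solutions of this equation on the whole space, saddle-shaped initial data are the only nondegenerate possibility.

The work proceeds as follows. Section 2 extracts from (2) a rank-one property, which is all that the proofs use. Section 3 classifies the Lipschitz cash-invariant functions with this property (Theorem 3.4) and extends the classification to continuous cash-monotone functions (Theorem 3.5). Section 4 characterizes the optimal values of generalized linear regression (Theorem 4.1) and of deviation and risk minimization. Section 5 concludes. The appendices contain technical details and counterexamples.

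## 2. Basic functionals and the rank-one property

### 2.1. Error, deviation, and risk

An r.v. is an element of $\mathcal L^2(\Omega)$, with inner product $\langle X,Y\rangle=\mathbb E[XY]$. As in [9], a *basic functional* is a lower semicontinuous, positively homogeneous, subadditive functional on $\mathcal L^2(\Omega)$. Only finite basic functionals are considered, and these are continuous [17, Corollary 8B]. A basic functional is

- an *error measure* if it is positive on all nonzero r.v.'s;
- a *deviation measure* if it vanishes on constants and is positive on all other r.v.'s;
- a *risk measure* if $\mathcal R(X+C)=\mathcal R(X)-C$ for all constants $C$.

A nonincreasing risk measure is called *coherent*.

### 2.2. Rank-one property

Let $\mathcal H$ be a closed subspace of $\mathcal L^2(\Omega)$, and let $\mathcal H^n$ carry the product Hilbert norm. An element of the form $Y\mathbf x=(x_1Y,\dots,x_nY)^\top$, with $Y\in\mathcal H$ and $\mathbf x\in\mathbb R^n$, is said to have *rank one*; zero is included. Such elements form a closed set.

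A $C^2$ function $\psi$ on an open subset of a Euclidean space *touches* a function $v$ from below (above) at a point if $\psi=v$ at that point and $\psi\le v$ ($\psi\ge v$) nearby. The gradient of $\psi$ at the point is then called a *subgradient* (*supergradient*) of $v$.

**Definition 2.1.** A function $v$ on an open subset of $\mathcal H^n$

- *obeys the envelope formula* if for every $\boldsymbol\xi$ in its domain there are nonempty sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathcal H$ such that (2) holds for all $\mathbf h\in\mathcal H^n$;
- has the *rank-one property* if, for every finite-dimensional subspace $V\subseteq\mathcal H$, all subgradients and supergradients of the restriction of $v$ to $V^n$ have rank one.

**Proposition 2.2.** *A function that obeys the envelope formula has the rank-one property.*

*Proof.* Fix $\boldsymbol\xi\in V^n$, $\mathbf x^*\in\mathcal X$, and $Y^*\in\mathcal Y$. By (2), a subgradient at $\boldsymbol\xi$ is nonpositive, and hence zero, on the subspace $\{\mathbf h\in V^n\mid\mathbf h^\top\mathbf x^*=0\}$. It is therefore of the form $Y\mathbf x^*$. Similarly, a supergradient vanishes on $\{\mathbf h\in V^n\mid\mathbb E[Y^*\mathbf h]=0\}$. It is therefore of the form $Y\mathbf x$, where $Y$ is the projection of $Y^*$ onto $V$. □

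The next lemma is a variant of the approximate chain rule of nonsmooth analysis [5, Chapter 1].

**Lemma 2.3.** *Let $v$ be continuous on an open subset of a Euclidean space, and let $T$ be an affine map from $\mathbb R^m$ to that space, with linear part $T_0$. Suppose that a $C^2$ function $\psi$ has a local maximum at $z_0$ relative to the set $\{z\mid v(Tz)\le v(Tz_0)\}$. Then*
$$\nabla\psi(z_0)=\lim_{k\to\infty}\mu_kT_0^*\zeta_k$$
*for some $\mu_k>0$ and some subgradients $\zeta_k$ of $v$. In particular, this holds if $\psi$ touches $v\circ T$ from below. If $\psi$ touches $v\circ T$ from above, it holds with supergradients.*

*Proof.* Put $\lambda=v(Tz_0)$. Let $(z_k,\xi_k)$ minimize
$$-\psi(z)+|z-z_0|^2+k|\xi-Tz|^2+k^{-1}e^{k(v(\xi)-\lambda)}$$
over a small closed ball centered at $(z_0,Tz_0)$. The minimum is at most $-\psi(z_0)+1/k$. Hence every cluster point $(\bar z,\bar\xi)$ satisfies $\bar\xi=T\bar z$, $v(\bar\xi)\le\lambda$, and $\psi(\bar z)\ge\psi(z_0)+|\bar z-z_0|^2$. This forces $\bar z=z_0$, so the minimizers are interior for large $k$.

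Minimality in $\xi$ shows, after taking logarithms, that $2k(Tz_k-\xi_k)$ is a positive multiple of a subgradient of $v$ at $\xi_k$. Minimality in $z$ gives
$$\nabla\psi(z_k)-2(z_k-z_0)=T_0^*[2k(Tz_k-\xi_k)].$$
Now let $k\to\infty$. The last assertion follows by passing to $-v$. □

**Corollary 2.4.** (i) *Let $\rho$ be a function on an open subset of $\mathcal H^n$. Suppose that for each $\boldsymbol\xi_0$ there are a continuous function $v$ with the rank-one property and a translation or positive dilation $T$ such that $\rho(\boldsymbol\xi)-\rho(\boldsymbol\xi_0)$ and $v(T\boldsymbol\xi)-v(T\boldsymbol\xi_0)$ have the same sign for all $\boldsymbol\xi$. Then $\rho$ has the rank-one property.*

(ii) *If all supergradients of a continuous function on an open subset of a Euclidean space are orthogonal to a vector $h$, then the function is constant on every segment in its domain that is parallel to $h$.*

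*Proof.* (i) Let $\psi$ touch $\rho$ from below at $\boldsymbol\xi_0\in V^n$. Apply Lemma 2.3 in a finite-dimensional space $\widetilde V^n\supseteq T(V^n)$, and note that $T_0^*$ preserves rank one. Supergradients are treated in the same way.

(ii) By Lemma 2.3, the restriction $m(t)$ of the function to a slightly longer open segment has only zero supergradients. Suppose that $m(t_1)<m(t_0)$, where, say, $t_0<t_1$. For small $\varepsilon>0$, the function $m(t)-\varepsilon^2/(t-t_0+\varepsilon)$ has an interior maximum on $(t_0-\varepsilon,t_1]$. This yields a nonzero supergradient. □

## 3. Converse envelope theorem

In this section, $\mathcal H=\mathcal L^2(\Omega)$ and $\mathbf e=(1,\dots,1)^\top$. Vectors $\mathbf u\in\mathbb R^n$ are identified with riskless returns.

### 3.1. The three-parameter case

The general case will be reduced to three-parameter families of markets, on which the rank-one property becomes a single equation.

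**Theorem 3.1.** *Let $g(a,b,s)$ be a Lipschitz function on $\mathbb R^3$ all of whose subgradients and supergradients $(\zeta_a,\zeta_b,\zeta_s)$ satisfy*
$$\zeta_s=\zeta_a\zeta_b.\tag{3}$$
*Then $g(a,b,0)$ is concave in $a$ and convex in $b$, or is convex in $a$ and concave in $b$, or has one of the forms $pa+G(b)$ and $qb+G(a)$ with constant $p$ or $q$.*

The hypothesis is symmetric in $a$ and $b$, so each statement below has a counterpart with $a$ and $b$ interchanged. Let $K>0$ be a Lipschitz constant of $g$, and let
$$W_{p,\beta}(a,s)=g(a,\beta-ps,s)-pa,\qquad w_{p,\beta}(a)=W_{p,\beta}(a,0).$$
These functions are related by
$$W_{p+\varepsilon,\,\beta+\varepsilon s}(a,s)=W_{p,\beta}(a,s)-\varepsilon a.\tag{4}$$

**Lemma 3.2** (level curves). *Through every point of the $(a,s)$-plane there passes a $K$-Lipschitz curve $a=\gamma(s)$, $s\in\mathbb R$, along which $W_{p,\beta}$ is constant.*

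*Proof.* Write $W=W_{p,\beta}$, and let $\psi$ touch $W$ from either side. By Lemma 2.3, applied to $g-pa$, and by (3), the gradient of $\psi$ is a limit of multiples of vectors
$$(\zeta_a-p,\ \zeta_s-p\zeta_b)=(\zeta_a-p)(1,\zeta_b),\qquad|\zeta_b|\le K.$$
Thus
$$|\psi_s|\le K|\psi_a|.\tag{5}$$
Fix $(a_0,s_0)$ and $s_1\ne s_0$, and let $J=\{a\mid|a-a_0|\le K|s_1-s_0|\}$. The claim is that
$$\min_JW(\cdot,s_1)\le W(a_0,s_0)\le\max_JW(\cdot,s_1).\tag{6}$$
Condition (5) is invariant under $W\mapsto-W$ and under $s\mapsto-s$. It therefore suffices to prove the first inequality when $a_0=s_0=W(0,0)=0$ and $s_1>0$.

If it fails, there is $\varepsilon>0$ such that $W(a,s_1)>\varepsilon$ for $|a|\le K(s_1+\varepsilon)+\varepsilon$. On $\mathbb R\times(-\varepsilon,s_1]$, consider
$$W(a,s)+N\big[|a|-K(s+\varepsilon)\big]_+^3+\frac{\varepsilon^2}{s+\varepsilon}.$$
This function equals $\varepsilon$ at the origin and tends to $\infty$ as $|a|\to\infty$ or $s\downarrow-\varepsilon$. For large $N$, it exceeds $\varepsilon$ on the line $s=s_1$. It thus has an interior minimum, at which $W$ has a subgradient with $\psi_s=K|\psi_a|+\varepsilon^2/(s+\varepsilon)^2$. This contradicts (5).

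By (6), $W(\cdot,s_1)$ takes the value $W(a_0,s_0)$ on $J$. Iteration with time steps $\pm1/j$ gives $K$-Lipschitz polygonal curves through $(a_0,s_0)$ with that value at all vertices. The Arzelà–Ascoli theorem provides the required curve as $j\to\infty$. □

Curves of different levels never meet, so they keep their order for all $s$.

**Lemma 3.3.** *If $g(\cdot,b_0,0)$ is affine with slope $p$ for some $b_0$, then so is $g(\cdot,b,0)$ for every $b$.*

*Proof.* Since level curves keep their order, a function $W_{p,\beta}(\cdot,s)$ that is nondecreasing for one $s$ is nondecreasing for all $s$. Given $b$ and $\varepsilon<0$, put $s=(b-b_0)/\varepsilon$. The function $W_{p,b_0}(\cdot,s)$ is nondecreasing. By (4), so is $W_{p+\varepsilon,b}(\cdot,s)$, and hence so is $w_{p+\varepsilon,b}$. Letting $\varepsilon\uparrow0$ shows that $w_{p,b}$ is nondecreasing. The same argument with $\varepsilon>0$ shows that it is nonincreasing. □

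*Proof of Theorem 3.1.* If some $g(\cdot,b,0)$ or some $g(a,\cdot,0)$ is affine, Lemma 3.3 gives one of the last two forms. Suppose that none is affine. By Proposition A.2, each $g(\cdot,b,0)$ is then convex or concave. The two corresponding sets of $b$ are closed and disjoint, so one of them is $\mathbb R$.

Suppose that all $g(\cdot,b,0)$ are concave. Their asymptotic slopes $p_-<p_+$ do not depend on $b$, because $g$ is Lipschitz. For $p\in(p_-,p_+)$, the concave function $w_{p,\beta}$ tends to $-\infty$ in both directions. Proposition A.1(i), applied to long intervals, shows that $U(p,\beta)=\max_{\mathbb R}w_{p,\beta}$ is locally convex, and hence convex, on $(p_-,p_+)\times\mathbb R$. By conjugate duality,
$$g(a,b,0)=\inf_{p_-<p<p_+}\big(pa+U(p,b)\big),$$
which is convex in $b$. The case of convex $g(\cdot,b,0)$ is the same, with minima in place of maxima. □

### 3.2. Cash-invariant functions

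A function $v:\mathcal H^n\to\mathbb R$ is *cash invariant* if $v(\boldsymbol\xi+C\mathbf e)=v(\boldsymbol\xi)-C$ for all constants $C$. The following four types of functions arise.

**(T1)** *Convex minimization:*
$$v(\boldsymbol\xi)=\min_{\mathbf x\in X_0}f(\mathbf x,\boldsymbol\xi^\top\mathbf x).$$
Here $X_0$ is a bounded convex subset of $\{\mathbf x\mid\mathbf e^\top\mathbf x=1\}$. The function $f:\mathbb R^n\times\mathcal H\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite exactly on $X_0\times\mathcal H$. It is Lipschitz in its second argument, uniformly over $X_0$, and $f(\mathbf x,Z+C)=f(\mathbf x,Z)-C$.

**(T2)** *Concave maximization:* $-v(-\boldsymbol\xi)$ is of type T1.

**(T3)** *Fixed portfolio:* $v(\boldsymbol\xi)$ depends only on $\boldsymbol\xi^\top\mathbf x_0$ for some $\mathbf x_0$ with $\mathbf e^\top\mathbf x_0=1$.

**(T4)** *Fixed pricing kernel:* $v(\boldsymbol\xi)$ depends only on $\mathbb E[Y_0\boldsymbol\xi]$ for some $Y_0$ with $\mathbb E[Y_0]=-1$.

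**Theorem 3.4.** *A Lipschitz cash-invariant function $v:\mathcal H^n\to\mathbb R$ has the rank-one property if and only if it is of one of the types T1–T4. In case T1, it obeys the envelope formula.*

*Proof.* **Necessity.** For $\boldsymbol\xi\in\mathcal H^n$, $\mathbf u\in\mathbb R^n$, and $Z\in\mathcal H$, consider the *slice*
$$g(a,b,s)=v(\boldsymbol\xi-a\mathbf u+bZ\mathbf e+sZ\mathbf u).$$
If $\psi$ touches $g$, then $\psi-c$ touches $v(\boldsymbol\xi-a\mathbf u+bZ\mathbf e+sZ\mathbf u+c\mathbf e)$. By Lemma 2.3, $(\psi_a,\psi_b,\psi_s,-1)$ is a limit of vectors of the form
$$\big(-\mathbb E[Y]\,\mathbf u^\top\mathbf x,\ \ \mathbb E[YZ]\,\mathbf e^\top\mathbf x,\ \ \mathbb E[YZ]\,\mathbf u^\top\mathbf x,\ \ \mathbb E[Y]\,\mathbf e^\top\mathbf x\big).$$
For each such vector, the product of the first two entries is minus the product of the last two. Hence $\psi_s=\psi_a\psi_b$, and §3.1 applies to every slice. Lemma 3.2 with $p=\beta=0$ and its counterpart show that
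$$\{v(\boldsymbol\xi+Z\mathbf u+a\mathbf u)\mid a\in\mathbb R\}\ \text{ does not depend on }Z,\tag{7}$$
$$\{v(\boldsymbol\xi+Z\mathbf u+bZ\mathbf e)\mid b\in\mathbb R\}\ \text{ does not depend on }\mathbf u.\tag{8}$$
Let $v_0(\mathbf u,Z)=v(Z\mathbf e-\mathbf u)$. There are three cases.

*Case 1: $v_0(\cdot,0)$ is affine.* Its gradient $\mathbf x_0$ satisfies $\mathbf e^\top\mathbf x_0=1$. Let $\mathcal S$ be the set of all $\boldsymbol\xi$ such that $v$ is constant on $\boldsymbol\xi+\mathbf x_0^\perp$, where $\mathbf x_0^\perp\subset\mathbb R^n$. By Lemma 3.3, $\mathcal S$ contains every $Z\mathbf e$.

If $\boldsymbol\xi\in\mathcal S$ and $\mathbf u\in\mathbf x_0^\perp$, then (7), applied at all points of $\boldsymbol\xi+\mathbf x_0^\perp$, shows that $\boldsymbol\xi+Z\mathbf u\in\mathcal S$ and $v(\boldsymbol\xi+Z\mathbf u)=v(\boldsymbol\xi)$. Every $\boldsymbol\xi$ is obtained from $(\boldsymbol\xi^\top\mathbf x_0)\mathbf e$ in $n-1$ such steps. This gives T3.

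*Case 2: $v_0(0,\cdot)$ is affine.* Its gradient $Y_0$ satisfies $\mathbb E[Y_0]=-1$. Let $\mathcal S$ now be the set of all $\boldsymbol\xi$ such that $v(\boldsymbol\xi+Z\mathbf e)=v(\boldsymbol\xi)$ for every $Z\perp Y_0$. By the counterpart of Lemma 3.3, $\mathbb R^n\subseteq\mathcal S$. By (8), adding $Z\mathbf u$ with $Z\perp Y_0$ to a point of $\mathcal S$ preserves both membership in $\mathcal S$ and the value of $v$. Every $\boldsymbol\xi$ is obtained from $-\mathbb E[Y_0\boldsymbol\xi]$ in $n$ such steps. This gives T4.

*Case 3: neither function is affine.* Then $v_0(\cdot,0)$ is nonaffine on some line $\mathbf u_1+\mathbb R\bar{\mathbf u}$, and $v_0(0,\cdot)$ is nonaffine on some line $Z_1+\mathbb R\bar Z$. By Lemma 3.3 and its counterpart, the function
$$(a,b)\mapsto v_0(\mathbf u_1+a\bar{\mathbf u},\,Z_1+b\bar Z)$$
is nonaffine on both coordinate axes. By Theorem 3.1, after replacing $v$ with $-v(-\cdot)$ if necessary, it is concave in $a$ and convex in $b$. It remains to show that $v$ is then of type T1.

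For every $\boldsymbol\xi$, the function $b\mapsto v(\boldsymbol\xi+b\bar Z\mathbf e)$ stays within a bounded distance of a nonaffine convex function, so it is not concave. Theorem 3.1 for the slices $(\boldsymbol\xi,\mathbf u,\bar Z)$ therefore shows that $\mathbf u\mapsto v(\boldsymbol\xi-\mathbf u)$ is concave for every $\boldsymbol\xi$. In the same way, the slices $(\boldsymbol\xi,\bar{\mathbf u},Z)$ show that $Z\mapsto v(\boldsymbol\xi+Z\mathbf e)$ is convex for every $\boldsymbol\xi$. Define
$$f(\mathbf x,Z)=\sup_{\mathbf u\in\mathbb R^n}\big(v_0(\mathbf u,Z)-\mathbf u^\top\mathbf x\big).\tag{9}$$
This is a supremum of continuous convex functions of $(\mathbf x,Z)$. Since $v$ is Lipschitz and cash invariant, $f$ and $X_0=\{\mathbf x\mid f(\mathbf x,0)<\infty\}$ have the properties listed in T1.

For $\mathbf e^\top\mathbf x=1$, cash invariance gives
$$\sup_{\mathbf u\in\mathbb R^n}\big(v(\boldsymbol\xi-\mathbf u)-\mathbf u^\top\mathbf x\big)=\sup_{\mathbf u\in\mathbf x^\perp}v(\boldsymbol\xi+\mathbf u).\tag{10}$$
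By (7), the right-hand side is unchanged when $Z\mathbf u$ with $\mathbf u\in\mathbf x^\perp$ is added to $\boldsymbol\xi$. It thus depends on $\boldsymbol\xi$ only through $\boldsymbol\xi^\top\mathbf x$. Consequently, both sides of (10) equal $f(\mathbf x,\boldsymbol\xi^\top\mathbf x)$, and
$$f(\mathbf x,Z)=\sup\{v(\boldsymbol\xi)\mid\boldsymbol\xi^\top\mathbf x=Z\}\qquad\text{for }\mathbf e^\top\mathbf x=1.\tag{11}$$
In particular, $v(\boldsymbol\xi)\le f(\mathbf x,\boldsymbol\xi^\top\mathbf x)$. Now let $\mathbf x$ be a supergradient at $0$ of the concave function $\mathbf u\mapsto v(\boldsymbol\xi-\mathbf u)$. Then $\mathbf e^\top\mathbf x=1$, and the left-hand side of (10) equals $v(\boldsymbol\xi)$. This proves T1.

**Sufficiency.** In cases T3 and T4, $v$ is constant along $\{\mathbf h\mid\mathbf h^\top\mathbf x_0=0\}$ and $\{\mathbf h\mid\mathbb E[Y_0\mathbf h]=0\}$, respectively, and the argument of Proposition 2.2 applies. Case T2 reduces to T1. For T1, formula (2) is classical in nature (cf. [4]), and a short proof follows.

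Fix $\boldsymbol\xi$, and let $\mathcal X$ be the solution set. The function
$$\Psi(Z)=v(\boldsymbol\xi+Z\mathbf e)=\min_{\mathbf x}f(\mathbf x,\boldsymbol\xi^\top\mathbf x+Z)$$
is convex and Lipschitz. Put $\mathcal Y=\partial\Psi(0)$. If $\mathbf x_t$ is optimal for $\boldsymbol\xi+t\mathbf h$, then
$$v(\boldsymbol\xi+t\mathbf h)\ge\Psi(t\,\mathbf h^\top\mathbf x_t)\ge v(\boldsymbol\xi)+t\max_{Y\in\mathcal Y}\mathbb E[Y\mathbf h^\top\mathbf x_t].$$
The points $\mathbf x_t$ are bounded, and their cluster points as $t\downarrow0$ lie in $\mathcal X$. This gives the lower bound in (2).

For the upper bound, take $\mathbf x\in\mathcal X$, $Z=\mathbf h^\top\mathbf x$, and $\tau>0$, and let $\mathbf x'$ be optimal for $\boldsymbol\xi+\tau Z\mathbf e$. Since $f$ is convex and is Lipschitz in its second argument, the portfolio $\mathbf x+(t/\tau)(\mathbf x'-\mathbf x)$ yields
$$v(\boldsymbol\xi+t\mathbf h)\le v(\boldsymbol\xi)+t\,\frac{\Psi(\tau Z)-\Psi(0)}{\tau}+O(t^2).$$
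Let first $t\downarrow0$ and then $\tau\downarrow0$. This proves (2), and Proposition 2.2 completes the proof. □

### 3.3. Extension to continuous functions

By Corollary 2.4(i), the rank-one property depends only on level sets. This makes it possible to drop both cash invariance and the Lipschitz condition. Call $v:\mathcal H^n\to\mathbb R$ *cash monotone* if there is $L>0$ such that, for all $\boldsymbol\xi$ and $\mathbf h$,
$$v(\boldsymbol\xi+\mathbf h+C\mathbf e)<v(\boldsymbol\xi)\quad\text{whenever }C>L\|\mathbf h\|.\tag{12}$$
For finite $\Omega$, (12) holds for every $v$ that strictly decreases when all returns strictly increase in all states.

Let $v$ be continuous and cash monotone. Its range $\Lambda$ is an open interval. For $\lambda\in\Lambda$, let $\rho_\lambda(\boldsymbol\xi)$ be the solution $C$ of $v(\boldsymbol\xi+C\mathbf e)=\lambda$. By (12), this solution exists and is unique, and $\rho_\lambda$ is cash invariant and $L$-Lipschitz. Also, $\rho_\lambda(\boldsymbol\xi)$ is continuous in $\lambda$.

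**Theorem 3.5.** *A continuous cash-monotone function $v$ has the rank-one property if and only if each $\rho_\lambda$ is of one of the types T1–T4. If it has this property and no $\rho_\lambda$ is of type T3 or T4, then either $v(\boldsymbol\xi)$ or $-v(-\boldsymbol\xi)$ is identically equal to*
$$\min_{\mathbf e^\top\mathbf x=1}F(\mathbf x,\boldsymbol\xi^\top\mathbf x)$$
*for a lower semicontinuous, jointly quasiconvex $F$ with values in $(-\infty,\infty]$.*

*Proof.* The differences $\rho_\lambda(\boldsymbol\xi)-C$ and $v(\boldsymbol\xi+C\mathbf e)-\lambda$ have the same sign. The first assertion therefore follows from Corollary 2.4(i) and Theorem 3.4.

Under the additional assumption, every $\rho_\lambda$ falls under Case 3 above. Its restriction to $\mathbb R^n$ is thus concave or convex, but not both. The two corresponding sets of $\lambda$ are closed in $\Lambda$, so one of them is $\Lambda$. After replacing $v$ with $-v(-\cdot)$ if necessary, every $\rho_\lambda$ is of type T1, with a function $f_\lambda$ given by (11).

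Put $F(\mathbf x,Z)=\sup\{v(\boldsymbol\xi)\mid\boldsymbol\xi^\top\mathbf x=Z\}$. For $\lambda\in\Lambda$, the set $\{F\le\lambda\}=\{f_\lambda\le0\}$ is closed and convex. For other $\lambda$, it is empty or is the whole domain. Clearly $v(\boldsymbol\xi)\le F(\mathbf x,\boldsymbol\xi^\top\mathbf x)$. For $\lambda=v(\boldsymbol\xi)$ one has $\rho_\lambda(\boldsymbol\xi)=0$, so $f_\lambda(\mathbf x,\boldsymbol\xi^\top\mathbf x)=0$ for some $\mathbf x$. This $\mathbf x$ gives equality. □

## 4. Optimal values for error, deviation, and risk measures

### 4.1. Generalized linear regression

Regression coefficients are unbounded and there is no monotonicity in cash, so §3 does not apply. A different argument gives a stronger conclusion, with no exceptional types.

Let $\mathcal H$ again be any closed subspace of $\mathcal L^2(\Omega)$. Error measures on $\mathcal H$ are defined as in §2.1. Let $v(\eta,\boldsymbol\xi)$ be defined for all linearly independent $\eta,\xi_1,\dots,\xi_n\in\mathcal H$. The assumptions are as follows.

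**(A1)** $n\ge1$ and $\dim\mathcal H\ge n+2$.

**(A2)** $v$ is positive and continuous, and depends only on the set of residuals $\{\eta-\boldsymbol\xi^\top\mathbf c\mid\mathbf c\in\mathbb R^n\}$.

**(A3)** $v(\theta\eta,\boldsymbol\xi)=\theta v(\eta,\boldsymbol\xi)$ for all $\theta>0$.

**Theorem 4.1.** *Under A1–A3, the following are equivalent:*

(i) *$v$ obeys the envelope formula as a function of $(\eta,\boldsymbol\xi)\in\mathcal H^{n+1}$;*

(ii) *$v$ has the rank-one property;*

(iii) *$v(\eta,\boldsymbol\xi)=\min_{\mathbf c\in\mathbb R^n}\mathcal E(\eta-\boldsymbol\xi^\top\mathbf c)$ for a finite error measure $\mathcal E$ on $\mathcal H$.*

*The error measure is unique and is given by $\mathcal E(X)=\max_{\boldsymbol\xi}v(X,\boldsymbol\xi)$ for $X\neq0$.*

*Proof.* The implication (iii)⇒(i) is formula (2), i.e., [9, Theorem 3.1], with $X_0=\{1\}\times\mathbb R^n$. That theorem requires a finite functional, linearly independent perturbed data, and a nonempty bounded sublevel set in the perturbed problem. All three hold for small $|t|$. The implication (i)⇒(ii) is Proposition 2.2.

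Assume (ii), and first work in a subspace $V\subseteq\mathcal H$ with $n+2\le\dim V<\infty$. Below, $E$ denotes an $n$-dimensional subspace of $V$, a *flat* is a set $A=\eta+E$, and $v$ is regarded as a function of flats. Put $v(A)=0$ if $0\in A$. By compactness and A3, $v(A)$ lies between two positive multiples of $\operatorname{dist}(0,A)$, so the extension is continuous.

*Step 1: two extremal values do not depend on the regressors.* For linearly independent tuples $(z,\boldsymbol\xi)$ and $(y,\boldsymbol\xi)$, let
$$M(z,\boldsymbol\xi)=\max\{v(z+E)\mid E\subset\operatorname{span}(z,\boldsymbol\xi)\},$$
$$N(y,\boldsymbol\xi)=\max_{\eta\perp E,\ \|\eta\|=1}\frac{\langle y,\eta\rangle}{v(\eta+E)},\qquad\text{where }E=\operatorname{span}(y,\boldsymbol\xi)\cap y^\perp.$$
Both functions are positive and continuous. Both are unchanged when multiples of the first argument are added to the $\xi_i$.

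Let $\psi$ touch $M$ or $N$ from above. By this invariance, each $\nabla_{\xi_i}\psi$ is orthogonal to the first argument. Moreover, a substitution $\psi(z,\boldsymbol\xi+z\mathbf a)$, $\mathbf a\in\mathbb R^n$, shifts the regressors at the touching point by any multiples of the first argument without changing $\nabla_{\boldsymbol\xi}\psi$. The claim is that $\nabla_{\boldsymbol\xi}\psi=0$.

Suppose that $\psi$ touches $M$ at $(z_0,\boldsymbol\xi_0)$. A maximizing $E$ does not contain $z_0$, so after a shift $M(z_0,\boldsymbol\xi_0)=v(z_0,\boldsymbol\xi_0)$. Since $v\le M$, the function $\psi$ also touches $v$ from above. By A3, $\langle\nabla_z\psi,z_0\rangle=v(z_0,\boldsymbol\xi_0)>0$. By (ii), each $\nabla_{\xi_i}\psi$ is a multiple of $\nabla_z\psi$. Being orthogonal to $z_0$, it vanishes.

Suppose that $\psi$ touches $N$ at $(y_0,\boldsymbol\xi_0)$. After a shift, the components of $\boldsymbol\xi_0$ are orthogonal to $y_0$. Let $\eta_0$ be a maximizer, and let $y(\boldsymbol\xi)$ be the projection of $y_0$ onto $(\operatorname{span}\boldsymbol\xi)^\perp$. Then
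$$\varphi(\eta,\boldsymbol\xi)=\frac{\langle y(\boldsymbol\xi),\eta\rangle}{\psi(y(\boldsymbol\xi),\boldsymbol\xi)}$$
touches $v$ from below at $(\eta_0,\boldsymbol\xi_0)$. Its gradient in $\eta$ is a nonzero multiple of $y_0$. By (ii), its derivatives with respect to $\xi_i$ vanish in all directions orthogonal to $y_0$. Along those directions $y(\boldsymbol\xi)=y_0$, so the corresponding derivatives of $\psi$ vanish as well. Together with $\nabla_{\xi_i}\psi\perp y_0$, this proves the claim.

For a fixed first argument, the admissible $\boldsymbol\xi$ form a connected open set, because $\dim V\ge n+2$. Corollary 2.4(ii) now shows that $M(z,\boldsymbol\xi)=\mathcal E(z)$ and $N(y,\boldsymbol\xi)=\mathcal G(y)$ for some functions $\mathcal E$ and $\mathcal G$. Set $\mathcal E(0)=\mathcal G(0)=0$. By construction,
$$v(A)\le\mathcal E(z)\quad\text{for all }z\in A.\tag{13}$$

*Step 2: both functions are convex.* Let $\Pi$ be a subspace of dimension $n+1$. For nonzero $y\in\Pi$, let $A_y=\{\eta\in\Pi\mid\langle y,\eta\rangle=1\}$. The flats in $\Pi$ that contain $z$ but not $0$ are $\langle y,z\rangle A_y$ with $\langle y,z\rangle>0$. Hence
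$$\mathcal E(z)=\max_y\,v(A_y)\langle y,z\rangle\qquad\text{on }\Pi.$$
Any two vectors lie in some such $\Pi$, so $\mathcal E$ is sublinear on $V$.

On $E^\perp$, the function $\mathcal G$ is the support function of $S_E=\{\eta\in E^\perp\mid v(\eta+E)\le1\}$. Any two vectors lie in some $E^\perp$. Hence $\mathcal G$ is the support function of a compact convex set $B\subset V$, and the projection of $B$ onto each $E^\perp$ is the convex hull of $S_E$. In particular,
$$v(A)\le1\ \Longrightarrow\ A\cap B\ne\emptyset.\tag{14}$$

*Step 3: $\mathcal E\le1$ on $B$.* Let $z$ be an exposed point of $B$, that is, the only maximizer over $B$ of $\langle y,\cdot\rangle$ for some $y\neq0$. For each $E\subset y^\perp$, there is $\eta\in S_E$ with $\langle y,\eta\rangle=\mathcal G(y)$. The flat $\eta+E$ lies in the supporting hyperplane and meets $B$ by (14), so it contains $z$. Thus
$$v(z+E)\le1\quad\text{for all }E\subset y^\perp.\tag{15}$$

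Choose nonzero points $z_k\to z$ at which $\mathcal E$ has a gradient $y_k$, and choose $n$-dimensional subspaces $E_k\subseteq y^\perp\cap y_k^\perp$. Since $\langle y_k,z_k\rangle>0$, the space $\Pi_k=\operatorname{span}(z_k,E_k)$ has dimension $n+1$, and $\Pi_k\cap y_k^\perp=E_k$.

By Step 1, $\mathcal E(z_k)=v(z_k+E')$ for some $E'\subset\Pi_k$. By (13), $z_k$ minimizes $\mathcal E$ on $z_k+E'$. Therefore $E'\perp y_k$, and so $E'=E_k$. Passing to a subsequence along which $E_k$ converges, and using (15), gives $\mathcal E(z)\le1$. By Straszewicz's theorem [16, §18], $B$ is the closed convex hull of its exposed points. Hence $\mathcal E\le1$ on $B$.

*Step 4: conclusion.* Relations (13) and (14), Step 3, and homogeneity give $v(A)=\min_A\mathcal E$ for all flats in $V$.

Suppose that an error measure $\mathcal E'$ represents $v$ on $V$, and let $z\ne0$. For $y\in\partial\mathcal E'(z)$ and $E\subset y^\perp$, one has $\mathcal E'(z)=v(z+E)$. Thus $\mathcal E'(z)=\max_Ev(z+E)$, which proves uniqueness.

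The functionals obtained for different $V$ therefore agree. They define a finite sublinear $\mathcal E$ on $\mathcal H$ with $\mathcal E(X)=\max_{\boldsymbol\xi}v(X,\boldsymbol\xi)$ for $X\ne0$. This formula and A2 show that $\mathcal E$ is positive off zero and lower semicontinuous. □

Without homogeneity, convexity is replaced by quasiconvexity.

**Corollary 4.2.** *Assume A1 and A2, and let $\theta\mapsto v(\theta\eta,\boldsymbol\xi)$ increase strictly from $0$ to $\infty$ on $(0,\infty)$ for all $(\eta,\boldsymbol\xi)$. If $v$ has the rank-one property, then $v(\eta,\boldsymbol\xi)=\min_{\mathbf c}\ell(\eta-\boldsymbol\xi^\top\mathbf c)$ for a lower semicontinuous quasiconvex $\ell:\mathcal H\to[0,\infty]$.*

*Proof.* For $\lambda>0$, let $\rho_\lambda(\eta,\boldsymbol\xi)$ be the solution $\theta$ of $v(\eta/\theta,\boldsymbol\xi/\theta)=\lambda$. This function satisfies A2 and A3, and it has the rank-one property by Corollary 2.4(i). Let $\mathcal E_\lambda$ be its error measure.

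Put $\ell(X)=\sup_{\boldsymbol\xi}v(X,\boldsymbol\xi)$ and $\ell(0)=0$. Then $\{\ell\le\lambda\}=\{\mathcal E_\lambda\le1\}$ is closed and convex. For $\lambda=v(\eta,\boldsymbol\xi)$, this set contains a residual, because $\rho_\lambda(\eta,\boldsymbol\xi)=1$. On the other hand, $\ell\ge\lambda$ on all residuals. □

### 4.2. Minimization of deviation

Let $\mathcal H$ be the space of zero-mean r.v.'s. The relation $\mathcal D(X)=\mathcal E(X-\mathbb E[X])$ identifies error measures on $\mathcal H$ with deviation measures on $\mathcal L^2(\Omega)$.

**Corollary 4.3.** *Let $2\le m\le\dim\mathcal H-1$. Let $v$ be a positive, continuous, positively homogeneous function of linearly independent centered returns $\mathbf r\in\mathcal H^m$ that depends only on the set $\{\mathbf r^\top\mathbf x\mid\mathbf e^\top\mathbf x=1\}$. Then $v$ obeys the envelope formula if and only if*
$$v(\mathbf r)=\min_{\mathbf e^\top\mathbf x=1}\mathcal D(\mathbf r^\top\mathbf x)$$
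*for a finite deviation measure $\mathcal D$, which is then unique.*

*Proof.* The invertible substitution $\eta=r_m$ and $\xi_i=r_i-r_m$ for $i<m$ preserves the form of (2). Apply Theorem 4.1 with $n=m-1$. □

### 4.3. Minimization of risk

Let $\mathcal H=\mathcal L^2(\Omega)$. Two strict inequalities, each required at only one point, eliminate types T2–T4.

**Corollary 4.4.** *Let $v:\mathcal H^n\to\mathbb R$ be Lipschitz and cash invariant, and let the functions $\mathbf u\mapsto v(\mathbf u)$ on $\mathbb R^n$ and $Z\mapsto v(Z\mathbf e)$ on $\mathcal H$ be positively homogeneous. Suppose that*
$$v(\mathbf u)+v(-\mathbf u)<0\ \text{ for some }\mathbf u,\qquad v(Z\mathbf e)+v(-Z\mathbf e)>0\ \text{ for some }Z.\tag{16}$$
*Then the envelope formula and the rank-one property are each equivalent to*
$$v(\boldsymbol\xi)=\min_{\mathbf x\in X_0}\mathcal R(\boldsymbol\xi^\top\mathbf x),\tag{17}$$
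*where $\mathcal R$ is a finite risk measure and $X_0\subset\{\mathbf x\mid\mathbf e^\top\mathbf x=1\}$ is compact and convex. Both are unique, and $\mathcal R$ is coherent if and only if $v$ is nonincreasing.*

*Proof.* The function (17) is of type T1, so it obeys the envelope formula.

Conversely, assume the rank-one property. Functions of types T2 and T3 are convex on $\mathbb R^n$, and those of type T4 are affine on $\{Z\mathbf e\mid Z\in\mathcal H\}$. Hence (16) leaves only Case 3 in the proof of Theorem 3.4, with no change of sign. Let $f$ be given by (9).

By homogeneity, $f(\mathbf x,0)\in\{0,\infty\}$, so $X_0=\{\mathbf x\mid f(\mathbf x,0)\le0\}$ is compact. The functional $\mathcal R(Z)=v(Z\mathbf e)$ is a risk measure, and $f(\mathbf x,Z)\ge\mathcal R(Z)$. Since $v_0$ is Lipschitz and is convex in $Z$,
$$v_0(\mathbf u,Z)-v_0(\mathbf u,0)\le\lim_{\theta\to\infty}\frac{v_0(\mathbf u,\theta Z)}\theta=\mathcal R(Z).$$
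Thus $f(\mathbf x,Z)=\mathcal R(Z)$ for $\mathbf x\in X_0$, which is (17).

In any representation (17), $\mathcal R(Z)=v(Z\mathbf e)$, and $-v(\mathbf u)$ is the support function of $X_0$. The remaining assertions follow. □

**Example 4.5** (matrix games). Let $n\ge2$, and let $\Omega$ consist of finitely many states, at least two, each of positive probability. Regard $-\xi_i(\omega)$ as a loss matrix. When only one player's choice matters, the value of the game should be
$$v(\mathbf u)=\min_i(-u_i),\qquad v(Z\mathbf e)=\max_\omega(-Z(\omega)).\tag{18}$$
By Corollary 4.4, the value in mixed strategies is the only Lipschitz cash-invariant extension of (18) that obeys the envelope formula. In this sense, the formula of Mills [13] characterizes von Neumann's value [15].

## 5. Conclusions

The envelope formula is a first-order statement, but when it holds for all data it carries the convexity of the underlying problem. Under A1–A3, it characterizes the optimal values of generalized linear regression and determines the error measure. Among Lipschitz cash-invariant functions, it leaves only convex minimization, concave maximization, and two degenerate types. Continuous cash-monotone functions admit the same description at each level.

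The results do not classify continuous functions on $\mathcal H^n$ that satisfy no monotonicity condition, and they do not cover optimal values that may be infinite.

## Appendix A. Technical details of the proof of Theorem 3.1

The notation of §3.1 is in force. For compact intervals $I$ and $J$, let
$$M_I(p,\beta)=\max_Iw_{p,\beta},\qquad m_J(p,\beta)=\min_Jw_{p,\beta}.$$
Call $I$ a *hill* at $(p,\beta)$ if $M_I(p,\beta)$ exceeds the values of $w_{p,\beta}$ at both endpoints of $I$. Define a *valley* symmetrically.

The function $M_I(\cdot,\beta)$ is convex. By Danskin's theorem [7], it is differentiable at $p$ if and only if the maximizer is unique, and its derivative is then minus that maximizer. The analogous statement holds for $m_J$.

**Proposition A.1.** *Let $R$ be an open rectangle in the $(p,\beta)$-plane with sides parallel to the axes.*

(i) *If $I$ is a hill throughout $R$, then $M_I$ is convex on $R$. If $J$ is a valley throughout $R$, then $m_J$ is concave on $R$.*

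(ii) *If both conditions hold and $M_I>m_J$ on $R$, then there is a constant $q$ such that $M_I-q\beta$ and $m_J-q\beta$ do not depend on $\beta$ in $R$.*

*Proof.* (i) Fix $(p,\beta)\in R$ and $s\in\mathbb R$. Let $\gamma_-<\gamma<\gamma_+$ be level curves of $W_{p,\beta}$ that start at time $0$ from the left endpoint of $I$, a maximizer, and the right endpoint, respectively.

By (4), the value of $W_{p+\varepsilon,\beta+\varepsilon s}$ at $(\gamma(s),s)$ is $M_I(p,\beta)-\varepsilon\gamma(s)$. For small $|\varepsilon|$, this exceeds all values of the same function on the arcs of $\gamma_\pm$ between times $0$ and $s$. Its level curve through $(\gamma(s),s)$ is therefore trapped between these arcs and lies in $I$ at time $0$. Hence, for small $|\varepsilon|$,
$$M_I(p+\varepsilon,\beta+\varepsilon s)\ge M_I(p,\beta)-\varepsilon\gamma(s).\tag{19}$$
A continuous function on an interval that has a local supporting line at every point is convex. So $M_I$ is convex on all segments in $R$ with a direction of the form $(1,s)$, and by continuity on all segments.

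In the same way, if $\tilde\gamma$ is a level curve that starts from a minimizer on $J$, then
$$m_J(p+\varepsilon,\beta+\varepsilon s)\le m_J(p,\beta)-\varepsilon\tilde\gamma(s),\tag{20}$$
and $m_J$ is concave.

(ii) The function $\Delta=M_I-m_J$ is convex. At each of its points of differentiability, (19) and (20) give
$$\Delta_p+s\Delta_\beta=\tilde\gamma(s)-\gamma(s)\quad\text{for all }s\in\mathbb R.$$
The two curves have different levels, so the right-hand side never vanishes. Thus $\Delta_\beta=0$ almost everywhere, and $\Delta$ does not depend on $\beta$.

It follows that $M_I$ is both convex and concave in $\beta$, that is, $M_I=q(p)\beta+c(p)$. Mollifications of $M_I$ have positive semidefinite Hessians with a zero $\beta\beta$-entry, so their mixed derivatives vanish. Hence $q$ is constant. □

**Proposition A.2.** *If $g(\cdot,b_0,0)$ is neither convex nor concave for some $b_0$, then $g(a,\cdot,0)$ is affine on $\mathbb R$ for some $a$.*

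*Proof.* *Step 1: choice of a slope.* On a sufficiently fine uniform grid, the slopes of consecutive chords of $g(\cdot,b_0,0)$ form a sequence that is neither nondecreasing nor nonincreasing. There are thus three nonoverlapping chords such that the slope of the middle one is strictly below, or strictly above, both other slopes. For all $p$ in some open interval, $w_{p,b_0}$ then has both a hill and a valley.

Choose such a $p$ so that $w=w_{p,b_0}$ also has the following properties:

(a) $w$ has a unique maximizer and a unique minimizer on every compact interval with rational endpoints;

(b) $w$ is unbounded on each half-line.

By Danskin's theorem, (a) excludes only countably many $p$, and (b) excludes at most two. Since $|w_{p,\beta}-w|\le K|\beta-b_0|$, property (b) holds for every $w_{p,\beta}$.

*Step 2: an alternating sequence of extrema.* The construction follows the idea of the $h$-extrema of Neveu & Pitman [14]. Given $d>0$, call $a$ a *peak* if it is the unique maximizer of $w$ on a compact interval at both of whose endpoints $w\le w(a)-d$. Define a *pit* symmetrically. By Step 1, $d$ can be fixed so that a peak and a pit both exist. The following observation and its mirror image for pits will be used.

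(∗) If $a$ is a peak, $c\ne a$, and $w(c)\ge w(a)$, then a pit lies strictly between $a$ and $c$.

Indeed, an endpoint of the interval of $a$ lies between $a$ and $c$. The minimum of $w$ between these two points is therefore at least $d$ below both $w(a)$ and $w(c)$. By (a), it is attained only once.

It follows that peaks and pits alternate. They do not accumulate, because $w$ is Lipschitz. List them as an increasing sequence $(a_i)$, finite or infinite, with at least two terms. If $a_i$ has no predecessor or no successor, put $a_{i-1}=-\infty$ or $a_{i+1}=\infty$.

Consider the following statement about $\beta$, in which the points $a_i$ are held fixed.

**P($\beta$):** Every peak (pit) $a_i$ is the unique maximizer (minimizer) of $w_{p,\beta}$ on $[a_{i-1},a_{i+1}]\cap\mathbb R$, and the values of $w_{p,\beta}$ at consecutive finite terms differ by at least $d$.

The first half of P($b_0$) follows from (∗). For the second half, let a peak $a$ be followed by a pit $a'$, and let $r$ and $r'$ be the right endpoints of their intervals. If $r\le r'$, then $w(a')\le w(r)\le w(a)-d$. If $r'<r$, then $w(a)\ge w(r')\ge w(a')+d$. A pit followed by a peak is treated symmetrically. Thus P($b_0$) holds.

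*Step 3: continuation in $\beta$.* Assume P($\beta_0$), and let $\delta=d/(3K)$. Put $I_i=[a_{i-1},a_{i+1}]$. An infinite endpoint is replaced by a point at which $w_{p,\beta_0}$ differs from $w_{p,\beta_0}(a_i)$ by at least $d$. By (b), this point can be taken arbitrarily far away.

For $|\beta-\beta_0|<\delta$, one has $|w_{p,\beta}-w_{p,\beta_0}|<d/3$. Hence each consecutive pair $I_i,I_{i+1}$ satisfies the assumptions of Proposition A.1(ii) on a rectangle
$$(p-\varepsilon_i,p+\varepsilon_i)\times(\beta_0-\delta,\beta_0+\delta).$$
On this rectangle, a change of $\beta$ alters the two extreme values by the same amount $q_i(\beta-\beta_0)$. Neighboring pairs share an interval, so all $q_i$ are equal to a common $q$.

The derivatives of the extreme values with respect to $p$ are unchanged. By Danskin's theorem, $a_i$ therefore remains the unique extremizer of $w_{p,\beta}$ on $I_i$, and
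$$w_{p,\beta}(a_i)=w_{p,\beta_0}(a_i)+q(\beta-\beta_0)\quad\text{for all }i.\tag{21}$$
Since the replaced endpoints can be arbitrarily far away, P($\beta$) holds whenever $|\beta-\beta_0|<\delta$.

The number $\delta$ does not depend on $\beta_0$, so P($\beta$) holds for all $\beta\in\mathbb R$. By (21), each $g(a_i,\cdot,0)$ is locally affine, and hence affine. □

## Appendix B. Counterexamples

**Example B.1** (the dimension bound in A1 is sharp). Let $n\ge1$ and $\dim\mathcal H=n+1$. Let $\mathcal G$ be positively homogeneous, smooth and positive off zero, and not convex. Define $v=1/\mathcal G(y)$ on the hyperplane $\{\eta\mid\langle y,\eta\rangle=1\}$. Then $v$ satisfies A2 and A3 and obeys the envelope formula, but it is not the minimum of any error measure.

*Detail.* By A2, all components of the gradient of $v$ are orthogonal to $\operatorname{span}\boldsymbol\xi$, which has codimension one. The gradient thus has rank one, and (2) holds with singletons. A representation by $\mathcal E$ would make $\mathcal G$ the support function of $\{\mathcal E\le1\}$, which is convex. □

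**Example B.2** (validity almost everywhere is not enough). For two assets and two states, let $v(\boldsymbol\xi)=\min_i\max_\omega(-\xi_i(\omega))$. This function satisfies the standing assumptions of Corollary 4.4, obeys (2) almost everywhere, and has only rank-one subgradients. It is not of the form (17).

*Detail.* If asset $i$ attains the minimum, then $v(\boldsymbol\xi+\mathbf h)\le v(\boldsymbol\xi)$ whenever $h_i=0$. So every subgradient, and the gradient wherever it exists, has rank one. Since (18) holds, a representation (17) would be the value in mixed strategies. For $\xi_1=(1,-1)$ and $\xi_2=(-1,1)$, that value is $0$, whereas $v=1$. □

**Example B.3** (there is no local version of Theorem 3.1). The function
$$g(a,b,s)=\frac{a^2+b^2+2sab}{2(1-s^2)}$$
satisfies $g_s=g_ag_b$ for $|s|<1$, and $g(a,b,0)$ is strictly convex in both variables.

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, *Coherent measures of risk*, Math. Finance, 9 (1999), pp. 203–228.

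[2] M. Bardi and S. Osher, *The nonconvex multi-dimensional Riemann problem for Hamilton–Jacobi equations*, SIAM J. Math. Anal., 22 (1991), pp. 344–351.

[3] E. N. Barron, P. Cannarsa, R. Jensen, and C. Sinestrari, *Regularity of Hamilton–Jacobi equations when forward is backward*, Indiana Univ. Math. J., 48 (1999), pp. 385–409.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, 1998.

[6] M. G. Crandall and P.-L. Lions, *Viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc., 277 (1983), pp. 1–42.

[7] J. M. Danskin, *The Theory of Max-Min and Its Application to Weapons Allocation Problems*, Springer, 1967.

[8] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

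[9] B. Grechuk and M. Zabarankin, *Sensitivity analysis in applications with deviation, risk, regret, and error measures*, SIAM J. Optim., 27 (2017), pp. 2481–2507.

[10] L. Hurwicz and H. Uzawa, *On the integrability of demand functions*, in Preferences, Utility, and Demand, Harcourt Brace Jovanovich, 1971, pp. 114–148.

[11] K. Kohn, *Coisotropic hypersurfaces in Grassmannians*, J. Symbolic Comput., 103 (2021), pp. 157–177.

[12] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[13] H. D. Mills, *Marginal values of matrix games and linear programs*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 183–193.

[14] J. Neveu and J. Pitman, *Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion*, in Séminaire de Probabilités XXIII, Springer, 1989, pp. 239–247.

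[15] J. von Neumann, *Zur Theorie der Gesellschaftsspiele*, Math. Ann., 100 (1928), pp. 295–320.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.

[18] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, *Generalized deviations in risk analysis*, Finance Stoch., 10 (2006), pp. 51–74.

[19] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, *Risk tuning with generalized linear regression*, Math. Oper. Res., 33 (2008), pp. 712–729.

[20] L. Sinander, *The converse envelope theorem*, Econometrica, 90 (2022), pp. 2795–2819.
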